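# Multi-Agent Only-Knowing with True and Common Knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

Only-knowing expresses that a knowledge base is everything an agent knows. Its multi-agent versions are logics of belief. If knowledge is required to be true, the usual principles make it inconsistent for an introspective agent to only-know even an atom. This paper gives a possible-world semantics for only-knowing among truthful, fully introspective agents, for a quantified language with equality and common knowledge. Its ordinary epistemic fragment is exactly S5 with common knowledge. Every satisfiable knowledge base, finite or infinite, that does not mention its owner's knowledge can be only-known, and it then determines what she knows. For the propositional fragment, we give a sound and complete axiomatization and show that validity is EXPTIME-complete, or PSPACE-complete without common knowledge. The truth axiom may fail for an agent at situations she has ruled out, and we show that such an exception is unavoidable. As an application, over finitely many atoms, the least informed S5 states in which a given sentence is known, compared depth by depth, are finite in number and computable.

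## 1 Introduction

Levesque (1990) formalized "all I know" by pairing the usual operator $L$, for what is at least known, with an operator $N$, for what is at most known. Together they determine both the knowledge and the ignorance of a knowledge base (KB). With several agents, one would like to say that Alice knows only what she has observed, and to derive what she does not know about Bob. In the standard models of distributed systems and games, such knowledge is *true*, and its truth is common knowledge. The logic of these models is $\mathsf{S5}_n$.

For one agent, truth is obtained by requiring the real world to be considered possible. For many agents it has been a lasting obstacle. Halpern (1993) found that the single-agent theory of Halpern and Moses (1984) generalizes well to $\mathsf{K45}_n$ but not to $\mathsf{S5}_n$. He later proposed a notion of possibility for $\mathsf{S5}_n$, serving a meta-level account of only-knowing (Halpern 1997). The logics of Lakemeyer (1993) and Halpern and Lakemeyer (2001) are based on $\mathsf{K45}_n$, as is the first-order semantics of $k$-structures due to Belle and Lakemeyer (2010).

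Common knowledge was added by Belle and Lakemeyer (2015) and, for a depth-bounded operator, by Aucher and Belle (2015). Cramer, Pollaci and Bogaerts (2023) argue that these accounts miss essential properties of only-knowing, and give a propositional semantics that has them. They also point out that truthfulness and negative introspection conflict with only-knowing, and their logic has neither.

The difficulty is easy to see. Suppose all Alice knows is $p$. She should then consider possible every state of affairs compatible with $p$. In one of these, Bob knows that Alice does not know $p$. But Alice knows that she knows $p$, and that Bob is never wrong. So what she can conceive seems to depend on the very state that we are trying to define.

We remove this circularity. As in a $k$-structure, a possibility for Alice consists of a world and a state for Bob. However, Bob's state lists only his *alternatives* to the situation he is in. That situation, with Alice's actual knowledge in it, is added when a formula is evaluated. The set of possibilities is thus fixed, while what they satisfy depends on who entertains them. For any fixed number $n\ge2$ of agents we obtain the following.

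1. A first-order semantics with unbounded nesting, common knowledge and infinite KBs, whose $N$-free fragment is exactly S5 with common knowledge (Theorem 3.1).
2. Every satisfiable KB that does not mention its owner's knowledge can be only-known, and determines her knowledge. Every profile of S5 knowledge can be only-known by all the agents at once (Theorems 3.2 and 3.3).
3. A sound and complete axiomatization of the propositional fragment, whose complexity is that of the underlying S5 logic (Theorems 4.4 and 4.5).
4. A characterization, in ordinary S5 models, of what follows from only-knowing an $N$-free KB that does not mention its owner's knowledge. Over finitely many atoms, we also compute the least informed states for any $N$-free propositional sentence (Theorem 5.2).

Several ingredients come from earlier work. The idea that an S5 possibility should leave out the agent's own state goes back to Halpern (1997). Our state space is a variant of the $(\omega^2+1)$-biworlds of Cramer et al. The stratification of Levesque's axiom follows Belle and Lakemeyer (2010), and the decision procedure uses type elimination (Pratt 1979; Halpern and Moses 1992).

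Section 2 defines the semantics, and Section 3 establishes its properties. Section 4 gives the proof theory and the complexity bounds. Section 5 treats least informed states. The proof concerning the state space is in the appendix.

## 2 The Anchored Semantics

We use first-order logic with $\neg,\vee,\forall$, equality and a countably infinite set of standard names, without function symbols. The agents are $I=\{1,\dots,n\}$, and two of them are called $a$ (Alice) and $b$ (Bob). The modal operators are $L_i$ and $N_i$ for $i\in I$, and common knowledge $C_G$ for nonempty $G\subseteq I$. We write $O_i\alpha$ for $L_i\alpha\wedge N_i\neg\alpha$.

A formula is

- *objective* if it has no modal operator, and *basic* if it has no $N_j$;
- *$i$-modal* if it has the form $L_i\alpha$ or $N_i\alpha$;
- *$i$-subjective* if it is built from $i$-modal formulas and equalities by connectives and quantifiers;
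- *$i$-free* if it has no $L_i$, no $N_i$, and no $C_G$ with $i\in G$.

In Levesque's semantics an epistemic state is a set $e$ of worlds, $L$ ranges over $e$, and $N$ ranges over its complement. Halpern and Lakemeyer (2001) isolate three properties:

1. Evaluating $N$ leaves the agent's state unchanged.
2. Between them, $L$ and $N$ cover a fixed set of conceivable possibilities.
3. Every set of possibilities is a state.

The first gives the axiom $L\alpha\supset NL\alpha$. The second gives $N\alpha\supset\neg L\alpha$ for falsifiable objective $\alpha$. The obvious ways of combining these with truth fail.

**Proposition 2.1.** *Consider a logic containing $\mathsf{S5}_n$ in which $N_a$ distributes over implication and holds of all tautologies. Let $p$ be an atom.*

1. *Suppose it contains $N_a\alpha\supset\neg L_a\alpha$ whenever $\neg\alpha$ is basic and $\mathsf{S5}_n$-consistent and its outermost modal operators are all $L_b$. Then it proves $\neg O_ap$.*
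2. *Suppose it contains $L_ap\supset N_aL_ap$ and $N_ap\supset\neg L_ap$. Let $\theta$ be $L_ap\supset p$. If it proves $N_a\theta$, or both $N_aL_b\theta$ and $N_a(L_b\theta\supset\theta)$, then it proves $\neg L_ap$.*

*Proof.* For item 1, take $\alpha=\neg(p\wedge L_b\neg L_ap)$. Then $N_a\neg p$ implies $N_a\alpha$, and hence $\neg L_a\alpha$. But $\mathsf{S5}_n$ proves $L_ap\supset L_a\alpha$. For item 2, both hypotheses give $N_a\theta$. So $L_ap$ implies $N_ap$, and hence $\neg L_ap$. ∎

Item 2 is akin to the collapse of nonmonotonic S5 (McDermott 1982). At a situation that Alice has ruled out, she must be allowed to be wrong. Moreover, if Bob is truthful there, he cannot always know that she is right. The semantics below allows an agent to be wrong only at such excluded situations.

**Definition 2.2.** The *rank* of an atom or equality is $0$. Negation and quantifiers preserve rank, and disjunction takes the maximum. Each modal operator adds $1$, except that
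$$\mathrm{rk}(L_iC_G\alpha)=\mathrm{rk}(C_G\alpha)\quad\text{if }i\in G.$$
A set $\Sigma$ of sentences is *closed* if it contains the immediate subsentences of its members (all instances, in the case of $\forall$), and contains $L_iC_G\alpha$ whenever it contains $C_G\alpha$ and $i\in G$. We write $\Sigma_r$ for its members of rank at most $r$, and $\mathrm{cl}(\cdot)$ for the least closed superset.

If $\Sigma$ is closed, so is $\Sigma_r$. The basic sentences form a closed set, as do the $i$-free sentences.

A *world* is a set of ground atoms, possibly together with a marker $\natural$ that no sentence mentions. Let $\mathcal W$ be the set of worlds.

**Definition 2.3.** A *frame* has a nonempty set $E_i$ of *states* for each agent $i$. For $i\in\{0\}\cup I$, put
$$P_i=\mathcal W\times\prod_{j\in I\setminus\{i\}}E_j .$$
The members of $P_0$ are *models*. For $i\in I$, the members of $P_i$ are *$i$-possibilities*, and the frame assigns to each $e\in E_i$ two sets $A(e),B(e)\subseteq P_i$, the accepted and the excluded alternatives.

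An *$i$-context* is any set of $i$-modal sentences; the only $0$-context is $\emptyset$. An *$i$-situation* is a pair $(s,u)$ of an $i$-context and some $u\in P_i$.

We identify models with $0$-situations. When agent $j$ is singled out, a model is written $(u,e)$ with $u\in P_j$ and $e\in E_j$. An $i$-possibility has no state for $i$, and the context stands in for that state. Contexts are auxiliary and need not be consistent. Throughout, $j$ ranges over $I$.

Each $i$-situation $(s,u)$ unfolds into a tree. The root has *sort* $i$ and carries $u$. Suppose a node has sort $k$ and carries a tuple with $j$-component $e$, where $j\ne k$. Then for each $v\in A(e)\cup B(e)$ it has a *$j$-child*, which has sort $j$ and carries $v$. This is an *$A_j$-child* if $v\in A(e)$, and a *$B_j$-child* if $v\in B(e)$.

The *$j$-anchor* of a node $h$ is $h$ itself if its sort is not $j$, and is its parent otherwise. Only a root of sort $j$ has no $j$-anchor. The *$j$-successors* of $h$ are its $j$-anchor and the $A_j$-children of that anchor. Truth at a node is defined as follows.

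1. Atoms are evaluated in the world that $h$ carries. Equality is identity of names, the connectives are classical, and $\forall$ ranges over the names.
2. If $h$ has no $j$-anchor, a $j$-modal sentence holds at $h$ iff it belongs to $s$.
3. Otherwise, $h\models L_j\alpha$ iff $\alpha$ holds at all $j$-successors of $h$, and $h\models N_j\alpha$ iff $\alpha$ holds at all $B_j$-children of its $j$-anchor.
4. $h\models C_G\alpha$ iff $\alpha$ holds at every node reachable from $h$ by zero or more successor steps for agents in $G$, and, if the root is among these nodes and $i\in G$, also $L_iC_G\alpha\in s$.

A situation satisfies the sentences true at its root. Every node satisfies
$$C_G\alpha\equiv\alpha\wedge\bigwedge_{j\in G}L_jC_G\alpha. \tag{C}$$

Evaluation moves both up and down the tree. The next lemma allows it to be checked by looking only downward. For closed $\Sigma$, a *$\Sigma$-type* is a subset of $\Sigma$ that respects the connectives, the quantifiers and (C). For a type $t$, let $t/j$ be its set of $j$-modal members, and put $t/0=\emptyset$. A *$G$-descent* is a path, possibly of length zero, each step of which goes to an $A_j$-child for some $j\in G$.

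**Lemma 2.4.** *Let $\Sigma$ be closed and let $(s,u)$ be an $i$-situation. Then $h\mapsto\{\alpha\in\Sigma\mid h\models\alpha\}$ is the unique labelling $\ell$ of its tree by $\Sigma$-types that meets the following conditions, for sentences in $\Sigma$.*

1. *Labels are correct on atoms and equalities, and $\ell(\mathrm{root})/i=s\cap\Sigma$.*
2. *If $h'$ is a $j$-child of $h$, then $\ell(h')/j=\ell(h)/j$.*
3. *If $j$ is not the sort of $h$, then $L_j\alpha\in\ell(h)$ iff $\alpha$ is in the labels of $h$ and all its $A_j$-children, and $N_j\alpha\in\ell(h)$ iff $\alpha$ is in the labels of all its $B_j$-children.*
4. *If $h$ has sort $k$ and $C_G\alpha\notin\ell(h)$, then either $k\in G$ and $L_kC_G\alpha\notin\ell(h)$, or a $G$-descent from $h$ reaches a label without $\alpha$.*

*Proof.* The true labelling clearly meets conditions 1–3. For condition 4, let $D$ be the set of nodes on $G$-descents from $h$. A successor step for an agent in $G$ can leave $D$ only if it is a $k$-step from $h$ itself. So if $\alpha$ holds throughout $D$, and either $k\notin G$ or $h\models L_kC_G\alpha$, then $h\models C_G\alpha$.

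Conversely, let $\ell$ meet the conditions. We show by induction on sentences that it is the true labelling. Only $C_G\alpha$ needs an argument.

If $C_G\alpha\in\ell(h)$, then (C) and conditions 2 and 3 propagate it to every node reachable through $G$. All these nodes therefore satisfy $\alpha$, and condition 1 gives the requirement on the context.

If $C_G\alpha\notin\ell(h)$, we use induction on the depth of $h$. A descent to a label without $\alpha$ falsifies $C_G\alpha$ at $h$. Otherwise $k\in G$ and $L_kC_G\alpha\notin\ell(h)$. If $h$ is the root, the context falsifies $C_G\alpha$. If not, the parent's label lacks $L_kC_G\alpha$, and so lacks $C_G\alpha$. Then $C_G\alpha$ fails at the parent, which is a $k$-successor of $h$. ∎

We use two consequences repeatedly.

- *Locality.* The $\Sigma$-labels in the tree of $(s,u)$ depend only on $u$ and $s\cap\Sigma$.
- *Subtrees.* If a node of sort $j$ carries $v$ and has label $t$, its subtree is labelled exactly as the tree of $(t/j,v)$.

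The next lemma shows that an agent cannot tell the actual situation from her alternatives to it.

**Lemma 2.5.** *Let $m=(u,e)$ be a model, with $u\in P_j$. Let $s$ be its set of true $j$-modal sentences, and put $X=A(e)\cup\{u\}$.*

1. *$m$ and $(s,u)$ satisfy the same sentences. Hence $L_j\alpha\in s$ iff $(s,v)\models\alpha$ for all $v\in X$.*
2. *If $j\in G$ and $L_jC_G\alpha\notin s$, then for some $v\in X$ a $G$-descent from the root of $(s,v)$ reaches a node falsifying $\alpha$.*
3. *If $m'=(u',e')$ is a model with $A(e')\cup\{u'\}=X$ and $B(e')=B(e)$, then $m'$ and $(s,u')$ satisfy the same sentences.*

*Proof.* Apply Lemma 2.4 to the set of all sentences.

For item 1, delete the subtrees at the $j$-children of the root of $m$, and give the root sort $j$. This is the tree of $(s,u)$, and only condition 4 at the root needs checking. Suppose $C_G\alpha$ fails at $m$. If $j\in G$, then $L_jC_G\alpha$ fails too. If $j\notin G$, the required descent has not been deleted.

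For item 2, $C_G\alpha$ fails at $m$ by (C), so a descent from its root reaches $\neg\alpha$. Drop the first step if it goes to a $j$-child.

For item 3, label the tree of $m'$ by gluing the true labelling of $(s,u')$ to those of the situations $(s,v)$ for $v\in A(e')\cup B(e')$. Conditions 1 and 2 are immediate. Condition 3 for $j$ at the root follows from item 1 and $B(e')=B(e)$. Condition 4 at the root is inherited from $(s,u')$, unless $j\in G$ and $L_jC_G\alpha\notin s$. In that case item 2 supplies a descent, starting at the root or at one of its $A_j$-children. ∎

It remains to choose a frame with enough states. Like Cramer et al. (2023), we record approximations to both the accepted and the excluded possibilities. Put $\lambda=\omega^2$.

**Definition 2.6.** For $\gamma\le\lambda+1$ we define $E_i^\gamma$ and $P_i^\gamma$ by recursion. A member of $P_i^\gamma$ consists of a world without $\natural$ and a member of $E_j^\gamma$ for each $j\ne i$. A member of $E_i^\gamma$ is a sequence $\langle(A_\delta,B_\delta)\rangle_{\delta<\gamma}$ such that

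- $A_\delta\cup B_\delta=P_i^\delta$ for all $\delta<\gamma$;
- for $\varepsilon<\delta<\gamma$, the sets $A_\varepsilon$ and $B_\varepsilon$ are the images of $A_\delta$ and $B_\delta$ under $u\mapsto u|\varepsilon$.

Here $u|\varepsilon$ truncates each sequence in $u$ to length $\varepsilon$, and removes $\natural$ if it is present.

The *canonical frame* $U$ has $E_i=E_i^{\lambda+1}$. For a state $e$, the set $A(e)$ consists of those $u\in P_i$ with $u|\lambda\in A_\lambda$ for which either $u|\lambda\notin B_\lambda$ or the world of $u$ lacks $\natural$. We put $B(e)=P_i\setminus A(e)$.

An *extension* of $U$ is a frame obtained by adding states, in which the old states keep their sets $A(e)$ and $B(e)$, and every new state $e$ for $i$ has $A(e)\cup B(e)\supseteq P_i(U)$.

**Theorem 2.7.**

1. *A state $e$ of $U$ is determined by $A(e)$, and so may be identified with this set.*
2. *(Comprehension.) Let $s$ be an $i$-context and $Y\subseteq P_i(U)$. If membership of $u$ in $Y$ depends only on the sentences true at $(s,u)$, then $Y$ is a state.*
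3. *(Transfer.) For every extension $F$, every $i\in\{0\}\cup I$ and every $u\in P_i(F)$, there is $u'\in P_i(U)$ such that $(s,u)$ and $(s,u')$ satisfy the same sentences, for all $s$.*

The proof is in the appendix. From now on, models and situations are those of $U$ unless we say otherwise. Satisfiability, entailment and validity refer to models. A sentence is *$i$-valid* if it holds at all $i$-situations, so validity is $0$-validity.

## 3 Only-Knowing What Is True

We first return to Levesque's three properties.

**Property 1.** The nodes at which $N_i$ evaluates its argument have the same $i$-anchor as the node it starts from. Agent $i$'s knowledge is therefore unchanged.

**Property 2.** The accepted and the excluded alternatives partition $P_i$, and this set does not depend on the agent's state.

**Property 3.** By Cantor's theorem, not every subset of every $P_i$ can be a state. Comprehension provides all the sets that can be described in the language, even by infinitely many sentences of unbounded rank.

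Next we show that the agents have knowledge in the standard sense. A *partition model* is a Kripke structure with an equivalence relation for each agent, whose classes are called *cells*. Each point carries a world, the domain is the set of names, and $C_G$ is interpreted by reachability.

**Theorem 3.1.**

1. *All instances of the S5 axioms for each $L_i$, and of the fixed-point and induction axioms for each $C_G$, are valid in the full language. If $\alpha$ is valid, so are $L_i\alpha$ and $C_G\alpha$.*
2. *A set of basic sentences is satisfiable iff it holds at some point of a partition model.*

*Proof.* In the tree of a model, call a node *real* if it lies on an $I$-descent from the root. For each $j$, consider the sets consisting of a real node of sort other than $j$ and its $A_j$-children. These sets partition the real nodes, and $L_j$ and $C_G$ have their usual meaning in the resulting partition model. This gives the axioms in item 1, and the forward direction of item 2.

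Let $\alpha$ be valid. By Transfer, it holds at all models of all extensions. Take a model $(u,e)$ with $u\in P_i$, let $s$ be its set of true $i$-modal sentences, and let $v\in e$. Add a state $e'$ with $A(e')=e\cup\{u\}$ and $B(e')=P_i(U)\setminus e$. The model $(v,e')$ satisfies $\alpha$, so $(s,v)\models\alpha$ by Lemma 2.5(3). Hence $L_i\alpha$ is valid. By iteration, $\alpha$ holds at every real node, so $C_G\alpha$ is valid.

Finally, take a partition model. We may merge points that have the same world and the same cells. Extend $U$ by a new state for each cell of each agent. A point $x$ then determines a model $m_x$, consisting of its world and its cells. For an $i$-cell $c$, let $A(c)$ consist of the tuples $m_x$, for $x\in c$, with the $i$-component removed. Let $B(c)=P_i(U)$.

The real nodes in the tree of $m_x$ map to the points that they came from. This map preserves worlds and sends each cell onto a cell. By induction on sentences, $m_x$ and $x$ satisfy the same basic sentences. Now apply Transfer. ∎

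Only-knowing extends to an arbitrary set $\Gamma$ of sentences. Let $m=(u,e)$ with $u\in P_i$, and let $s$ be its set of true $i$-modal sentences. We write $m\models O_i\Gamma$ if
$$m\models\Gamma\quad\text{and}\quad e=\{v\in P_i\mid(s,v)\models\Gamma\}.$$
For $\Gamma=\{\alpha\}$ this says that $m\models L_i\alpha\wedge N_i\neg\alpha$. By Lemma 2.5(1), it implies $u\in e$. We say that $O_i\Gamma$ is *determinate* if it has a model and all its models agree on all $i$-subjective sentences.

**Theorem 3.2.** *Let $\Gamma$ be a satisfiable set of $i$-free sentences.*

1. *Every model of $\Gamma$ becomes a model of $O_i\Gamma$ by a change of $i$'s state alone, and $O_i\Gamma$ is determinate.*
2. *For $i$-free $\alpha$, we have $O_i\Gamma\models L_i\alpha$ if $\Gamma\models\alpha$, and $O_i\Gamma\models\neg L_i\alpha$ otherwise.*

*Moreover, if $\Gamma_1,\dots,\Gamma_n$ are objective and their union is satisfiable, then some model satisfies every $O_i\Gamma_i$.*

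*Proof.* By locality, the truth of an $i$-free sentence at an $i$-situation $(s,u)$ does not depend on $s$. By Lemma 2.5(1), it agrees with truth at every model $(u,e)$. Let $e_\Gamma$ be the set of $u$ at which $\Gamma$ holds. This is a state by Comprehension, and
$$(u,e)\models O_i\Gamma\quad\text{iff}\quad e=e_\Gamma\text{ and }u\in e_\Gamma.$$
Determinacy follows from Lemma 2.5(3). The rest of items 1 and 2 is immediate. For the last claim, take the model $(w,e_{\Gamma_1},\dots,e_{\Gamma_n})$, where $w$ satisfies the union. ∎

Thus $O_ap$, $O_aO_bp$ and $O_a\neg O_bp$ are all satisfiable. From $O_ap$ it follows that Alice does not know whether Bob knows $p$. It also follows that $L_a\neg L_b\neg L_ap$, as truthfulness demands.

A KB that mentions its owner's knowledge may have several states or none, as in autoepistemic logic. Nevertheless, such KBs suffice to describe every state of S5 knowledge. For a set $\sigma$ of $i$-modal sentences, put
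$$\sigma^L=\{\alpha\mid L_i\alpha\in\sigma\},\qquad\sigma^N=\{\alpha\mid N_i\alpha\in\sigma\}.$$

**Theorem 3.3.** *Let $\Sigma$ be a closed set of basic sentences, and let $t$ be the $\Sigma$-type of a point in a partition model. Put*
$$\Gamma_i^t=(t/i)\cup(t/i)^L\cup\{\neg L_i\alpha\mid L_i\alpha\in\Sigma\setminus t\}.$$
*Then some model of type $t$ satisfies $O_i\Gamma_i^t$ for all $i$ simultaneously, and each $O_i\Gamma_i^t$ is determinate.*

*Proof.* By Theorem 3.1 there is a model $(w,e_1,\dots,e_n)$ of type $t$. Define the states
$$e_i^t=\{v\in P_i\mid(t/i,v)\models(t/i)^L\}.$$
Then $e_i\subseteq e_i^t$. Label the tree of $(w,e_1^t,\dots,e_n^t)$ with $t$ at the root, and with the true labelling of $(t/i,v)$ at each $i$-child carrying $v$. Every accepted $i$-child satisfies $(t/i)^L$. All the old witnesses and descents remain available, and $\Sigma$ contains no $N_i$. So the conditions of Lemma 2.4 hold, and the new model has type $t$. By locality it satisfies each $O_i\Gamma_i^t$.

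Conversely, let $(u,e)\models O_i\Gamma_i^t$. Since $\Gamma_i^t$ is true at this model, its true $i$-modal sentences in $\Sigma$ are exactly $t/i$. Hence $e=e_i^t$ and $u\in e$. Lemma 2.5(3) gives determinacy. ∎

If $\Sigma$ consists of all basic sentences, the theorem reproduces the entire basic theory of the point. If $\Sigma=\mathrm{cl}(\alpha)$ for a propositional basic $\alpha$, the KBs are finite. Taking $\alpha=C_Ip$ shows that $O_aC_Ip$ is satisfiable. So is $O_a\neg C_Ip$. Indeed, if Alice's state is all of $P_a$, then $L_aC_Ip$ is false, and by (C) every alternative satisfies $\neg C_Ip$.

## 4 Proof Theory

In this section the language is propositional. This restriction is customary, since Levesque's first-order axioms are incomplete already for one agent (Halpern and Lakemeyer 1995).

Proposition 2.1 shows that both necessitation and Levesque's axiom have to change. We use $n+1$ judgments, defined together. The judgment $\vdash_0\alpha$ is ordinary provability. For $i\in I$, the judgment $\vdash_i\alpha$ concerns a possibility that $i$ is examining, where her own modal sentences are treated as atoms.

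The system $AX^0$ has the following axioms and rules, for each $i\in\{0\}\cup I$ and each agent $j\neq i$.

- **A1.** $\vdash_i\alpha$, for all instances $\alpha$ of tautologies.
- **A2.** $\vdash_i L_j(\alpha\supset\beta)\supset(L_j\alpha\supset L_j\beta)$.
- **A3.** $\vdash_i N_j(\alpha\supset\beta)\supset(N_j\alpha\supset N_j\beta)$.
- **T.** $\vdash_i L_j\alpha\supset\alpha$.
- **C.** All instances of (C), under $\vdash_i$.
- **MP.** From $\vdash_i\alpha$ and $\vdash_i\alpha\supset\beta$, infer $\vdash_i\beta$.
- **NEC.** From $\vdash_j\sigma\supset\alpha$, where $\sigma$ is $j$-subjective, infer
$$\vdash_i\sigma\supset\big((\alpha\supset L_j\alpha)\wedge N_j\alpha\big).$$
- **IND.** From $\vdash_k\theta\supset\big(\alpha\wedge\bigwedge_{l\in G\setminus\{k\}}L_l\theta\big)$ for all $k\in G\cup\{i\}$, infer
$$\vdash_i(\theta\wedge L_iC_G\alpha)\supset C_G\alpha.$$
The conjunct $L_iC_G\alpha$ is omitted if $i\notin G$.

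The premise of NEC covers all of $j$'s alternatives. To conclude $L_j\alpha$, one must still check $\alpha$ at the anchor. Taking $\alpha=\sigma$ gives the usual introspection axiom A4, namely $\sigma\supset L_j\sigma\wedge N_j\sigma$.

A sentence is *$i$-consistent* if its negation is not derivable under $\vdash_i$. The system $AX^{r+1}$ adds the following scheme to $AX^r$, again for $j\ne i$.

- **A5$^{r+1}$.** $\vdash_i\neg(\sigma\wedge L_j\alpha\wedge N_j\beta)$, provided that
  - $L_j\alpha$ and $N_j\beta$ have rank at most $r+1$;
  - $\sigma$ is a conjunction of one of $\mu,\neg\mu$ for each $j$-modal $\mu\in\mathrm{cl}(\alpha,\beta)_r$;
  - $\sigma\wedge L_j\alpha\wedge\neg\alpha\wedge\neg\beta$ is $j$-consistent in $AX^r$.

The conjunct $\sigma$ blocks the argument of Proposition 2.1(1). In that argument, $\sigma$ would have to decide $L_ap$, and $L_ap\wedge L_b\neg L_ap$ is $a$-inconsistent by T for Bob.

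Toward completeness, we first determine which types are realized. Fix a finite closed set $\Sigma$. Let $R(\Sigma)$ be the set of pairs $(i,t)$ such that $t$ is the $\Sigma$-type of an $i$-situation.

**Definition 4.1.** A $j$-context $\sigma$ is *covering* if every $j$-situation $(\sigma,v)$ satisfies all of $\sigma^L$ or all of $\sigma^N$. A pair $(i,t)$, with $t$ a $\Sigma$-type, is *admissible* if for every $j\ne i$ the context $t/j$ is covering and $(t/j)^L\subseteq t$.

Let $T$ be a set of pairs. An *$A_j$-successor* of $t$ in $T$ is a pair $(j,t')\in T$ with $t'/j=t/j$ and $(t/j)^L\subseteq t'$. A *$B_j$-successor* is defined in the same way, using $(t/j)^N$. A *$G$-path* is a sequence of pairs in $T$, with zero or more steps, in which each step goes from some $(k,t)$ to an $A_j$-successor of $t$ with $j\in G\setminus\{k\}$.

A pair $(i,t)$ is *supported* in $T$ if the following hold for all $j\ne i$.

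1. If $L_j\alpha\in\Sigma\setminus t$, then $\alpha$ is missing from $t$ or from one of its $A_j$-successors.
2. If $N_j\alpha\in\Sigma\setminus t$, then $\alpha$ is missing from one of its $B_j$-successors.
3. If $C_G\alpha\in\Sigma\setminus t$, then either $i\in G$ and $L_iC_G\alpha\notin t$, or a $G$-path from $(i,t)$ reaches a type without $\alpha$.

**Lemma 4.2.**

1. *$R(\Sigma)$ is the largest set $T$ of admissible pairs all of which are supported in $T$.*
2. *Let $\alpha\in\Sigma$, and suppose a $G$-path in $R(\Sigma)$ leads from $(i,t)$ to a type without $\alpha$. Then there is $u\in P_i$ such that, whenever $s\cap\Sigma=t/i$, the situation $(s,u)$ has type $t$ and falsifies $C_G\alpha$. Here $C_G\alpha$ need not belong to $\Sigma$.*

*Proof.* By Lemma 2.4 and the subtree property, realized pairs are supported in $R(\Sigma)$ and satisfy $(t/j)^L\subseteq t$ for $j\neq i$. Their contexts $t/j$ are covering, because every $j$-possibility is either accepted or excluded.

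Now let $T$ be any set of admissible pairs supported in $T$. Add to $U$ a state $e_{j,\sigma}$ whenever $\sigma=t/j$ for some $(i,t)\in T$ with $j\ne i$. For $(i,t)\in T$, let $u_{i,t}$ consist of the set of atoms in $t$ and the states $e_{j,t/j}$ for $j\ne i$. Put
$$A(e_{j,\sigma})=\{v\in P_j(U)\mid(\sigma,v)\models\sigma^L\}\ \cup\ \{u_{j,t'}\mid(j,t')\in T,\ t'/j=\sigma,\ \sigma^L\subseteq t'\}.$$
Define $B(e_{j,\sigma})$ in the same way, using $\sigma^N$. Since each such $\sigma$ is covering, this frame is an extension of $U$.

Label the root of $(t/i,u_{i,t})$ with $t$. At a child supplied by $e_{j,\sigma}$, proceed as follows. If it carries $u_{j,t'}$ with $t'/j=\sigma$, label it $t'$. This is unambiguous, since by (C) a type is determined by its atoms and its $k$-modal members for $k\in I$. If it carries an old possibility $v$, give its subtree the true labelling of $(\sigma,v)$.

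Conditions 1 and 2 of Lemma 2.4 hold by construction. The forward implications of condition 3 follow from admissibility and the definitions of $A$ and $B$. Their converses, and condition 4, follow from support. So the labelling is the true one, and Transfer gives $(i,t)\in R(\Sigma)$.

For item 2, carry out this construction with $T=R(\Sigma)$. The given path becomes a $G$-descent from the root. By locality its last node falsifies $\alpha$ in every context $s$ with $s\cap\Sigma=t/i$. Apply Transfer. ∎

For a $\Sigma$-type $t$, let $\hat t$ be the conjunction of its members and of the negations of the other members of $\Sigma$.

**Lemma 4.3.** *Work in any $AX^r$, and let $T$ be the set of pairs $(i,t)$ such that $\hat t$ is $i$-consistent. Let $t$ be a $\Sigma$-type.*

1. *Let $j\ne k$. If $\hat{t'}\supset\chi$ is a tautology for every $A_j$-successor $(j,t')$ of $t$ in $T$, then $\vdash_k(\hat t\wedge\chi)\supset L_j\chi$. If it is a tautology for every $B_j$-successor, then $\vdash_k\hat t\supset N_j\chi$.*
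2. *Let $\alpha\in\Sigma$. Let $t^+$ be $\hat t\wedge\neg C_G\alpha$, with the further conjunct $L_iC_G\alpha$ if $i\in G$. If $t^+$ is $i$-consistent, then a $G$-path in $T$ leads from $(i,t)$ to a type without $\alpha$.*
3. *Every pair in $T$ is supported in $T$.*

*Proof.* **Item 1.** By A1 and C, the disjunction of all $j$-consistent $\hat{t'}$ is derivable under $\vdash_j$. Let $\sigma$ be the conjunction of the $j$-modal literals in $\hat t$, and let $(t/j)^L=\{\alpha_1,\dots,\alpha_m\}$. Then
$$\vdash_j\sigma\supset\eta,\qquad\text{where }\eta=\alpha_1\supset(\cdots\supset(\alpha_m\supset\chi)).$$
Since $\chi$ implies $\eta$, NEC gives $\vdash_k(\hat t\wedge\chi)\supset L_j\eta$. Now apply A2 $m$ times. The argument for $N_j$ uses $(t/j)^N$ and A3.

**Item 2.** Suppose there is no such path. Let $\theta$ be the disjunction of $t^+$ and of all $\hat{t'}$ such that $t'$ ends a $G$-path of positive length from $(i,t)$. Every disjunct implies $\alpha$.

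Take a disjunct $\delta$, with underlying type $t'$. Take $k\in G\cup\{i\}$ and $j\in G\setminus\{k\}$. We claim that $\vdash_k\delta\supset L_j\theta$.

If $\delta=t^+$ and $j=i$, then $k\ne i$, and axiom T gives $\vdash_k\neg\delta$. In every other case, each $A_j$-successor of $t'$ contributes a disjunct to $\theta$. To see this, extend the path to $t'$ by one step, or replace its last step if that was a $j$-step. The claim then follows from item 1 with $\chi=\theta$.

The premises of IND therefore hold. Its conclusion gives $\vdash_i\neg t^+$, a contradiction.

**Item 3.** The first two conditions of support follow from item 1 with $\chi=\alpha$. The third follows from item 2. ∎

**Theorem 4.4.** *For every $r$ and every $i\in\{0\}\cup I$, each propositional sentence derivable under $\vdash_i$ in $AX^r$ is $i$-valid, and each $i$-valid propositional sentence of rank at most $r$ is so derivable. In particular, $\bigcup_r AX^r$ is sound and complete for the propositional language.*

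*Proof.* Axioms A1–A3, T and C are clearly sound, as is MP. For NEC, a $j$-subjective sentence true at the root is true at all its $j$-children. These are $j$-situations by the subtree property, so the premise applies to them. For IND, the premises propagate $\theta$ and $\alpha$ along every $G$-descent from the root. Condition 4 of Lemma 2.4 then gives the conclusion.

So $AX^0$ is sound, and by A1 it is complete for rank $0$. Assume the theorem for $r$.

*Soundness of A5$^{r+1}$.* Put $\Delta=\mathrm{cl}(\alpha,\beta)_r$. By the induction hypothesis, the consistent pairs over $\Delta$ are exactly $R(\Delta)$. The side condition gives a $\Delta$-type $t$ such that
$$\hat t\wedge\sigma\wedge L_j\alpha\wedge\neg\alpha\wedge\neg\beta$$
is $j$-consistent in $AX^r$. Thus $\sigma$ describes $t/j$, and $\beta\in\Delta\setminus t$. We claim that there is $v\in P_j$ such that
$$(s,v)\models\neg\alpha\wedge\neg\beta\quad\text{whenever }s\cap\Delta=t/j.$$
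If $\mathrm{rk}(\alpha)\le r$, then $\alpha\in\Delta\setminus t$, and any $v$ realizing $(j,t)$ will do. Otherwise $\alpha=C_G\varphi$, with $j\in G$ and $\varphi\in\Delta$. Lemma 4.3(2) gives a $G$-path in $R(\Delta)$ from $(j,t)$ to a type without $\varphi$, and Lemma 4.2(2) gives $v$.

Suppose an $i$-situation satisfied $\sigma\wedge L_j\alpha\wedge N_j\beta$. Its $j$-child carrying $v$ would falsify both $\alpha$ and $\beta$. It could then be neither accepted nor excluded, which is impossible.

*Completeness of $AX^{r+1}$.* Let $\xi$ be $i$-consistent and of rank at most $r+1$. Put $\Sigma=\mathrm{cl}(\xi)$, and let $T$ be the set of pairs consistent in $AX^{r+1}$. By Lemma 4.3(3), they are supported in $T$. We check that they are admissible.

Take $(k,t)\in T$ and $j\ne k$. Axiom T gives $(t/j)^L\subseteq t$. Suppose $t/j$ is not covering. Then there are $L_j\alpha,N_j\beta\in t$ and $v\in P_j$ with $(t/j,v)\models\neg\alpha\wedge\neg\beta$. Let $\sigma$ describe $t/j$ on $\mathrm{cl}(\alpha,\beta)_r$. This situation satisfies $\sigma\wedge L_j\alpha\wedge\neg\alpha\wedge\neg\beta$, which is therefore $j$-consistent in the sound system $AX^r$. So A5$^{r+1}$ gives $\vdash_k\neg\hat t$, a contradiction.

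By Lemma 4.2(1), $T\subseteq R(\Sigma)$. Some $(i,t)\in T$ has $\xi\in t$, so $\xi$ holds at an $i$-situation. ∎

These proofs use only the complementarity of $A(e)$ and $B(e)$ and the properties listed in Theorem 2.7. Every frame with those properties therefore has the same propositional logic.

Default reasoning survives the addition of truth. Consider the example of Halpern and Lakemeyer (2001), in which Alice assumes that Bob does not know her secret $p$ unless she knows that he does. Put $\delta=\neg L_aL_bp\supset\neg L_bp$.

1. $\vdash_a\neg\delta\supset L_bp$, by A1.
2. $\vdash_0N_a\neg\delta\supset N_aL_bp$, from 1 by NEC and A3.
3. $\vdash_0\neg(L_aL_bp\wedge N_aL_bp)$, by A5$^2$.
4. $\vdash_a\neg L_aL_bp\supset(\delta\supset\neg L_bp)$, by A1.
5. $\vdash_0\neg L_aL_bp\supset L_a(\delta\supset\neg L_bp)$, from 4 by NEC and A1.
6. $\vdash_0O_a\delta\supset L_a\neg L_bp$, from 2, 3 and 5 by A2.

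We now turn to complexity.

**Theorem 4.5.** *For fixed $n\ge2$, propositional validity is EXPTIME-complete. For sentences without common knowledge it is PSPACE-complete. The upper bounds also hold for $i$-validity.*

*Proof.* For $n\geq2$, validity in $\mathsf{S5}_n$ is PSPACE-complete, and with common knowledge it is EXPTIME-complete (Halpern and Moses 1992). The lower bounds follow by Theorem 3.1(2).

Let $\Sigma$ be the closure of the input, which has linear size. We compute $R(\Sigma_r)$ for increasing $r$. The set $R(\Sigma_0)$ contains all pairs.

Let $\sigma\subseteq\Sigma_{r+1}$ be a $j$-context. It fails to be covering iff there are $L_j\alpha,N_j\beta\in\sigma$ and $(j,t)\in R(\Sigma_r)$ such that $t/j=\sigma\cap\Sigma_r$, $\beta\notin t$, and one of the following holds:

- $\mathrm{rk}(\alpha)\le r$ and $\alpha\notin t$;
- $\alpha=C_G\varphi$ has rank $r+1$, and a $G$-path in $R(\Sigma_r)$ leads from $(j,t)$ to a type without $\varphi$.

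The first case is locality. In the second, $L_j\alpha\in\sigma$, so $\alpha$ fails at $(\sigma,v)$ exactly when a $G$-descent from the root reaches $\neg\varphi$. The labels on such a descent form a $G$-path, and Lemma 4.2(2) gives the converse.

We can thus list the admissible pairs over $\Sigma_{r+1}$. Delete unsupported pairs until none is left to delete. Support is monotone in the set of pairs, so by Lemma 4.2(1) the result is $R(\Sigma_{r+1})$. The whole computation takes time $2^{O(|\Sigma|)}$.

Now suppose $\Sigma$ has no common knowledge operator. By Lemma 4.2(1), a pair $(i,t)$ belongs to $R(\Sigma_{r+1})$ iff it is admissible and supported in $R(\Sigma_{r+1})$. Apart from $t$, these tests depend only on which $\Sigma_r$-types occur at the situations $(t/j,v)$. By locality, those are the types $t'$ with $(j,t')\in R(\Sigma_r)$ and $t'/j=(t/j)\cap\Sigma_r$. Enumerate the candidates and test each recursively. The recursion has linear depth and uses polynomial space at each level. ∎

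The soundness proof shows that the consistency condition in A5$^{r+1}$ is equivalent to truth at some $j$-situation. By Theorem 4.5, the instances of A5$^{r+1}$ can therefore be recognized effectively.

## 5 Least Informed States

One may ask whether the ignorance derived from only-knowing is an artifact of our semantics. In this section we describe it using partition models alone.

The *knowledge set* of $i$ at a point of a partition model is the set $K$ of basic sentences $L_i\alpha$ true there. Inclusion does not compare knowledge sets, since an agent who lacks some knowledge knows that she lacks it. We compare them rank by rank instead. Let $K_r$ be the members of $K$ of rank at most $r$. Put $K\preceq K'$ if $K=K'$, or if $K_r\subsetneq K'_r$ at the least $r$ where they differ. This is a partial order.

Maximizing ignorance one level at a time is the idea behind the no-information extensions of Fagin, Halpern and Vardi (1991) and the nonmonotonic logic of Parikh (1991). We do not claim that their definitions coincide with this one.

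**Lemma 5.1.** *Let $m=(u,e)$ and $m'=(u',e')$ be models with $u,u'\in P_i$ and $e'\cup\{u'\}\subseteq e\cup\{u\}$. Let $\Sigma$ be closed. If the models agree on the $i$-modal sentences in $\Sigma_r$, then every $L_i\alpha\in\Sigma_{r+1}$ true at $m$ is true at $m'$.*

*Proof.* Let $s$ and $s'$ be their sets of true $i$-modal sentences, and suppose $L_i\alpha\notin s'$.

If $\mathrm{rk}(\alpha)\le r$, Lemma 2.5(1) gives $v\in e'\cup\{u'\}$ with $(s',v)\not\models\alpha$. Otherwise $\alpha=C_G\varphi$, with $i\in G$ and $\varphi\in\Sigma_r$. Then Lemma 2.5(2) gives $v\in e'\cup\{u'\}$ and a $G$-descent from the root of $(s',v)$ to $\neg\varphi$.

By locality, the trees of $(s,v)$ and $(s',v)$ have the same $\Sigma_r$-labels. In both cases $(s,v)\not\models\alpha$. Since $v\in e\cup\{u\}$, we get $L_i\alpha\notin s$. ∎

**Theorem 5.2.**

1. *Let $\Gamma$ be a satisfiable set of basic, $i$-free, first-order sentences. The knowledge set determined by $O_i\Gamma$ is the $\preceq$-least one that contains $L_i\gamma$ for all $\gamma\in\Gamma$.*
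2. *Restrict knowledge sets to the propositional language over a finite set of atoms, with common knowledge allowed. Let $\varphi$ be any basic sentence of this language with $L_i\varphi$ satisfiable. One can compute finitely many sentences $\gamma_1,\dots,\gamma_m$ such that each $O_i\gamma_k$ is determinate, and the knowledge sets they determine are exactly the $\preceq$-minimal ones containing $L_i\varphi$. Every knowledge set containing $L_i\varphi$ lies above one of these. It is decidable whether a given $L_i\psi$ belongs to all of them.*

*Proof.* By Theorem 3.1(2), the knowledge sets are exactly those of our models.

**Item 1.** If $i$ knows all of $\Gamma$ at $(u',e')$, then $e'\cup\{u'\}\subseteq e_\Gamma$. Apply Lemma 5.1 to the set of basic sentences.

**Item 2.** By Theorem 4.5 we can list the $\mathrm{cl}(L_i\varphi)$-types $t$ of models satisfying $L_i\varphi$. For each, let $\gamma_t$ be the conjunction of the finite set $\Gamma_i^t$ from Theorem 3.3. Let $K^t$ be the knowledge set determined by $O_i\gamma_t$. It contains $L_i\varphi$.

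Any model $(u',e')$ of type $t$ has $e'\cup\{u'\}\subseteq e_i^t$, by Lemma 2.5(1) and locality. Apply Lemma 5.1 to the basic sentences over the given atoms. It shows that the knowledge set of this model lies above $K^t$. So the minimal knowledge sets containing $L_i\varphi$ are the minimal members of the finite family of sets $K^t$.

Membership of $L_i\psi$ in $K^t$ is the validity of $O_i\gamma_t\supset L_i\psi$, and so is decidable. It remains to compare $K^t$ and $K^{t'}$ effectively. They are equal if $t/i=t'/i$. Otherwise they differ at some rank no greater than $\mathrm{rk}(L_i\varphi)$.

Up to equivalence in partition models, the basic sentences of rank at most $r$ have a computable finite list of representatives. For rank $0$, take the Boolean functions of the atoms. For rank $r+1$, take the Boolean functions of the atoms and of the sentences $L_j\alpha$ and $C_G\alpha$, with $\alpha$ on the previous list. A knowledge set is determined up to rank $r+1$ by its members $L_i\alpha$ and $L_iC_G\alpha$, with $i\in G$ and $\alpha$ on the list for rank $r$. Finitely many membership tests therefore decide the comparison. ∎

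## 6 Conclusions

Levesque's only-knowing can be combined with multi-agent S5 knowledge and common knowledge. The step that makes this possible is to read an epistemic state as a set of alternatives to the current situation. The resulting first-order semantics has no depth parameter, accepts infinite KBs, and leaves the logic of partition models unchanged. Its propositional fragment has a complete proof system and is no harder than the underlying epistemic logic.

The axiomatization and the algorithms concern only the propositional fragment. Also, as in Levesque's logic, $O_i$ can distinguish S5-equivalent KBs that mention $i$'s own knowledge. For example, $O_ap$ entails $O_a(L_ap\supset p)$, although $L_ap\supset p$ is valid and Alice knows more than the validities. For basic propositional KBs, Theorem 5.2(2) provides a notion of least knowledge that does not depend on how the KB is written. We have not treated KBs that refer to one another circularly.

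## Appendix

We prove Theorem 2.7 through two lemmas.

**Lemma A.1.** *For $\beta\le\gamma\le\lambda+1$, truncation maps $E_i^\gamma$ onto $E_i^\beta$, and hence $P_i^\gamma$ onto $P_i^\beta$.*

*Proof.* We use induction on $\gamma$, and may assume $\beta<\gamma$. Given a member of $E_i^\beta$, extend it by putting, for $\beta\le\delta<\gamma$,
$$A_\delta=\{u\in P_i^\delta\mid u|\varepsilon\in A_\varepsilon\text{ for all }\varepsilon<\beta\},$$
and likewise for $B_\delta$.

These two sets cover $P_i^\delta$. For if $u|\varepsilon\notin A_\varepsilon$ and $u|\varepsilon'\notin B_{\varepsilon'}$, then the truncation of $u$ at $\max(\varepsilon,\varepsilon')<\beta$ belongs to neither set at that level.

For $\beta\le\varepsilon<\delta$, the set $A_\delta$ is the preimage of $A_\varepsilon$. It maps onto $A_\varepsilon$ by the induction hypothesis.

It remains to show that $A_\beta$ maps onto $A_\varepsilon$ for $\varepsilon<\beta$. If $\beta=\beta'+1$, then $A_\beta$ is the preimage of $A_{\beta'}$, and the induction hypothesis applies again. If $\beta$ is a limit, it is countable, so there is a cofinal sequence $\varepsilon=\varepsilon_0<\varepsilon_1<\cdots$. Any member of $A_{\varepsilon_0}$ extends successively to members of $A_{\varepsilon_1},A_{\varepsilon_2},\dots$. Their componentwise union belongs to $A_\beta$. The same argument applies to the sets $B_\delta$. ∎

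In particular, the sets $E_i$ of $U$ are nonempty. Let $e$ be a state of $U$. By Lemma A.1, every member of $P_i^\lambda$ is the truncation of a possibility whose world contains $\natural$, and also of one whose world does not. Since $A_\lambda\cup B_\lambda=P_i^\lambda$, Definition 2.6 gives
$$\{u|\lambda\mid u\in A(e)\}=A_\lambda,\qquad\{u|\lambda\mid u\in B(e)\}=B_\lambda.\tag{$*$}$$

For a state $e$ of an extension of $U$, and for $\gamma\le\lambda$, define its *code* by recursion:
$$c_\gamma(e)=\big\langle\,(c_\delta[A(e)],\,c_\delta[B(e)])\,\big\rangle_{\delta<\gamma}.$$
Here square brackets denote images, and $c_\delta(u)$ is obtained from $u$ by removing $\natural$ and replacing each state by its code.

By induction on $\gamma$, we have $c_\gamma(e)=e|\gamma$ for old states, and $c_\gamma(e)\in E_i^\gamma$ for all states. The first claim follows from $(*)$. For the second, codes commute with truncation. The covering condition holds because $A(e)\cup B(e)$ contains $P_i(U)$, which maps onto every $P_i^\delta$.

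**Lemma A.2.** *Let $(s,u)$ and $(s,u')$ be $i$-situations in an extension of $U$. If $c_{\omega r}(u)=c_{\omega r}(u')$, they agree on all sentences of rank at most $r$.*

*Proof.* For $r=0$, their worlds contain the same atoms. Assume the claim for $r$, and suppose the codes agree at level $\omega r+\omega$.

Call two nodes, one from each tree, *$k$-matched* if they have the same sort, carry tuples with the same code at level $\omega r+k$, and agree on all sentences of rank at most $r$. The roots are $k$-matched for every finite $k$.

Suppose $h$ and $h'$ are $(k+1)$-matched. For each $A_j$-child of either node, the other has an $A_j$-child with the same code at level $\omega r+k$. The contexts of these children agree up to rank $r$. By the subtree property, locality and the induction hypothesis, the children are $k$-matched. The same holds for $B_j$-children.

Let $\mathrm{rk}(\alpha)\le r$. It follows that the roots agree on $L_j\alpha$ and $N_j\alpha$ for $j\ne i$. They agree on all $i$-modal sentences, since they share the context $s$. Every finite $G$-descent from one root is matched by one from the other. So by condition 4 of Lemma 2.4, the roots agree on $C_G\alpha$. For $j\in G\setminus\{i\}$, the sentence $L_jC_G\alpha$ is equivalent to $C_G\alpha$ at either root. Induction over the connectives and quantifiers now covers all sentences of rank at most $r+1$. ∎

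*Proof of Theorem 2.7.* **Item 1.** By $(*)$, the set $A(e)$ and its complement determine $(A_\lambda,B_\lambda)$. This pair determines all earlier terms of $e$.

**Item 2.** By Lemma A.2, the sentences true at $(s,u)$ depend only on $s$ and $u|\lambda$. So $Y$ is the preimage of a set $Z\subseteq P_i^\lambda$. Put $A_\lambda=Z$ and $B_\lambda=P_i^\lambda\setminus Z$, and let the earlier terms be their truncations. By Lemma A.1 this is a state $e$, and $A(e)=Y$.

**Item 3.** The code $c_\lambda(u)$ belongs to $P_i^\lambda$. By Lemma A.1 it equals $u'|\lambda=c_\lambda(u')$ for some $u'\in P_i(U)$. Apply Lemma A.2 for every $r$. ∎
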